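# Dynamical Functional Theory for Sequential and Discontinuous Algorithms in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çakmak, Opper, Winther and Fleury described a fixed number of parallel iterations on an invariant observation matrix by a scalar effective process. We prove an extension to asynchronous algorithms. The coordinates may be updated one at a time, so that the number of iterations is proportional to the dimension. The update rule may be deterministic and discontinuous. The memory of the effective process is the R-transform of a Volterra response kernel, and its equations have a unique regular solution for any fixed number of sweeps. No contraction, convexity or high-temperature condition is imposed. Examples include coordinatewise hard thresholding, hard-decision interference cancellation and zero-temperature sweeps in spin glasses.

## I. Introduction

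Consider the recovery of a signal $\mathbf x\in\mathbb R^K$ with independent and identically distributed (iid) entries from
$$\mathbf y=A\mathbf x+\mathbf n,\tag{1}$$
where $A$ is an $N\times K$ matrix and $\mathbf n$ is white Gaussian noise. Fix $\xi>0$ and put $J=\xi I-\xi A^\top A$ and $\mathbf h=\xi A^\top\mathbf y$. Many algorithms revise each coordinate of an estimate $\hat{\mathbf x}$ using the corresponding entry of the field $\mathbf h+J\hat{\mathbf x}$.

Çakmak, Opper, Winther and Fleury [1] considered an orthogonally invariant $J$ and a fixed number of simultaneous revisions of all coordinates. By a saddle-point calculation in dynamical functional theory (DFT), they found that each field splits into a Gaussian process and a memory term determined by the R-transform.

Coordinate descent and interference cancellation instead recompute the field after every single revision. Two obstacles then arise. The usual conditioning argument exposes new directions of the matrix at each recomputation, so one sweep can exhaust its randomness. Grouping the updates into blocks avoids this, but discontinuous rules amplify the grouping error. Heuristically, a fraction $p$ of wrong decisions moves the fields by $\sqrt p$, and the inequality $\dot p\le C\sqrt p$ does not keep $p$ small.

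We prove that DFT nevertheless holds for such algorithms. We correct the block algorithm whenever it takes a wrong decision. The corrections have small entropy, so the Gaussian structure of the block algorithm survives a union bound over them. We then compare laws rather than trajectories, with constants independent of the number of blocks.

Section II gives the assumptions and tools, and Section III states the theorem with examples. Section IV constructs the corrected block algorithm. Section V identifies its field statistic. Section VI solves the DFT equations, and Section VII concludes.

### A. Related works

The calculation in [1] builds on [2]. For a fixed number of parallel iterations, rigorous results were obtained by conditioning a Haar matrix [3]–[5], and were extended to structured matrices in [6], [7]. Fan, Misiakiewicz, Wang and Wen [8] treat Langevin-type diffusions with invariant couplings.

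For Gaussian couplings, large deviation methods describe Langevin and Glauber dynamics at positive temperature [9], [10]. The closest work on sweeps is that of Dandi, Gamarnik, Pernice and Zdeborová [11], who analyze the Sherrington–Kirkpatrick model through a block approximation. We also use blocks, but our theorem concerns the single-coordinate dynamics itself, for a general invariant ensemble. To our knowledge no such theorem was available.

Haar conditioning and the splitting of iterates into two orthogonal parts come from [3], [4]. The union bound over short transcripts is familiar from adaptive data analysis [12].

### B. Notations

On $\mathbb R^K$ we use $\langle\mathbf a,\mathbf b\rangle=\mathbf a^\top\mathbf b/K$ and its norm $\|\cdot\|$. For random variables $\|\cdot\|$ is the $L^2$ norm, and for matrices it is the operator norm. The Euclidean norm $|\cdot|$ and the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$ are unnormalized. Relative entropy is written ${\rm KL}$.

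Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on the model and on the DFT solution under consideration. They never depend on $K$ or on the parameters $\delta,\epsilon,n$ of Section IV.

## II. Preliminaries

We subtract the signal and write $\mathbf m=\hat{\mathbf x}-\mathbf x$ and $\boldsymbol\gamma=\mathbf h+J\hat{\mathbf x}-\xi\mathbf x$. Thus
$$\boldsymbol\gamma(t)=J\mathbf m(t)+\mathbf w,\qquad \mathbf w=\xi A^\top\mathbf n.\tag{2}$$

Fix integers $T,L$. Coordinate $k$ carries a *mark* $\omega_k$. The marks form an iid sequence in a Polish space, independent of $(A,\mathbf n)$. A mark contains the signal entry, an initial value $m_0$, any private randomness, and at most $T$ update times $\tau_1<\tau_2<\cdots$ in $[0,T]$. At each update time the coordinate *reads* its field. Omitting $k$,
$$\gamma_i=\gamma(\tau_i),\quad m_i=f_i(\omega,\gamma_1,\dots,\gamma_i),\quad m(t)=m_0+\sum_{\tau_i<t}d_i,\quad d_i=m_i-m_{i-1}.\tag{3}$$
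We write $\gamma_\tau=(\gamma_i)$, $m_\tau=(m_i)$ and $\nu=\mathbb E\sum_i\delta_{\tau_i}$.

**Assumption 1.** $J$ is orthogonally invariant. Almost surely, $\|J\|\le L$ for large $K$ and the eigenvalue distribution converges to a fixed law $\mu$ with mean zero and variance $c_2>0$. The noise is independent of $A$ and has variance $\varsigma/\xi$, where $\varsigma\ge0$ and $\varsigma+\mathbb Em_0^2>0$.

**Assumption 2.** For some $\theta>0$, almost surely $\nu[\tau_i,\tau_{i+1})\ge\theta$ for all successive update times.

Thus a positive fraction of the coordinates is updated between two reads of the same coordinate.

**Assumption 3.**

(a) We have $f_i(\omega,\gamma)=F_i(\omega,\gamma,\ell_i)$ with the *label* $\ell_i=\operatorname{sgn}\chi_i(\omega,\gamma)\in\{\pm1\}^L$. All maps are Borel, and $F_i$ is $L$-Lipschitz in $\gamma$. Each component of $\chi_i(\omega,\cdot)$ is continuous and vanishes only on a Lebesgue null set. The numbers $|m_0|$ and $|F_i(\omega,0,\ell)|$ are bounded by some $\Xi(\omega)\ge1$ with $\mathbb E[\Xi^4\mid\tau]\le L$.

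(b) Call $\omega$ *nonlinear* if none of its maps $f_i(\omega,\cdot)$ agrees almost everywhere with a constant multiple of $\gamma_i$ plus a function of the earlier reads. Almost surely, $\mathbb P(\omega\text{ is nonlinear}\mid\tau)>0$.

Condition (b) is of the same kind as the nondegeneracy condition in [5].

### A. R-transform of a Volterra kernel

A *kernel* is a measurable family of signed measures $\mathcal G(t,\cdot)$ on $[0,t)$ with $|\mathcal G|(t,\cdot)\le C_0\nu$. It acts on paths by integration, and its norm is $\sup_t|\mathcal G|(t,[0,t))$. Strict ordering of times gives $\||\mathcal G|^p\|\le(C_0T)^p/p!$. Hence every function analytic at zero can be evaluated at $\mathcal G$, and the result is Lipschitz in $\mathcal G$ for fixed $C_0$. A series in two variables acts on functions $X(t,s)$ through $u^pv^{p'}X=\mathcal G^pX(\mathcal G^{p'})^\top$.

The R-transform ${\rm R}(u)=\sum_{p\ge2}c_pu^{p-1}$ of $\mu$ is characterized by $\int V_\lambda\,d\mu(\lambda)=1$, where
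$$V_\lambda(u)=\frac1{1-u(\lambda-{\rm R}(u))},\qquad M_\lambda(u)=\frac{V_\lambda(u)-1}u=(\lambda-{\rm R}(u))V_\lambda(u).$$
It follows that $\int M_\lambda\,d\mu=0$ and $\int\lambda M_\lambda\,d\mu={\rm R}(u)/u$. Define
$$D=\frac{{\rm R}(u)-{\rm R}(v)}{u-v},\qquad D_0=\xi-\frac{u{\rm R}(u)-v{\rm R}(v)}{u-v}.$$
Since $uV_\lambda(u)=({\rm R}(u)+1/u-\lambda)^{-1}$, partial fractions give
$$\int M_\lambda(u)M_\lambda(v)\,d\mu=\frac D{1-uvD},\qquad\int(\xi-\lambda)V_\lambda(u)V_\lambda(v)\,d\mu=\frac{D_0}{1-uvD}.\tag{4}$$

### B. Entropy estimates

Let $g$ have relative entropy $H$ with respect to a standard Gaussian vector of any dimension, and let $|\eta|\le1$. The variational formula and the chain rule give
$$\mathbb E(\eta\cdot g)^2\lesssim1+H,\qquad \big\|\mathbb E[\eta\cdot g\mid Bg]\big\|^2\le2H\quad\text{if }B\eta=0.\tag{5}$$

**Lemma 1.** *Let $z$ have dimension at most $T$, let $S,S'$ have eigenvalues in a fixed interval $[\kappa,1/\kappa]$, and put $H={\rm KL}(z\,\|\,\mathcal N(0,S))$.*

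*(a) If $|\Phi(z)|\le b+|z|^2$ with $b\ge1$, then $|\mathbb E\Phi(z)-\int\Phi\,d\mathcal N(0,S)|\lesssim b\sqrt H+H$.*

*(b) If each $\psi_i$ is a Borel function of $z_1,\dots,z_{i-1}$, then*
$${\rm KL}(z+\psi\,\|\,\mathcal N(0,S'))\lesssim H+\mathbb E|\psi|^2+\|S-S'\|^2.$$

*Proof.* The weighted Pinsker inequality [13] states that, for $U\ge0$ and $H={\rm KL}(P\|P')$,
$$\int U\,d|P-P'|\le\Big(\tfrac32+\log\int e^{2U}dP'\Big)\big(\sqrt H+\tfrac12H\big).$$
Taking $U=1$ and $U=c|z|^2$ gives (a).

The map $z\mapsto z+\psi$ is a bijection preserving Lebesgue measure. For $S'=S$, the entropy in (b) therefore equals
$$H+\mathbb E\,z^\top S^{-1}\psi+\tfrac12\mathbb E\,\psi^\top S^{-1}\psi.$$
Under $\mathcal N(0,S)$, the variable $(S^{-1}z)_i$ is independent of $z_1,\dots,z_{i-1}$. By (5), the middle term is $O(\sqrt H\,\|\psi\|)$.

Finally, the log density ratio of $\mathcal N(0,S)$ and $\mathcal N(0,S')$ is bounded by $C\|S-S'\|(1+|z|^2)$. Its mean under the first law is $O(\|S-S'\|^2)$. Apply (a) to this ratio. ∎

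## III. The Results of Dynamical Functional Theory

The effective process consists of one mark $\omega$, an independent centered Gaussian process $\phi$ with covariance $\Sigma$, the rule (3), and the field
$$\gamma(t)=\phi(t)+\int_{[0,t)}\hat{\mathcal G}(t,ds)\,m(s).\tag{6}$$
Write $\phi_\tau=(\phi(\tau_i))$ and $\Sigma_\tau=(\Sigma(\tau_i,\tau_{i'}))$. The response and the correlation are
$$\mathcal G(t,\cdot)=\mathbb E\Big[m(t)\sum_{\tau_i<t}(\Sigma_\tau^{-1}\phi_\tau)_i\,\delta_{\tau_i}\Big],\qquad\mathcal C(t,s)=\mathbb E\,m(t)m(s).\tag{7}$$
The response is the derivative of $\mathbb Em(t)$ under a deterministic shift of $\phi$. In particular, it is unchanged if times $\tau_i\ge t$ are removed from $\tau$. The system is closed by
$$\hat{\mathcal G}={\rm R}(\mathcal G),\qquad\Sigma=D\,\mathcal C+\varsigma D_0\,1.\tag{8}$$

A solution on $[0,t]$ is *regular* if $\mathcal G$ is a kernel, $\mathcal C$ is bounded, and almost surely $\Sigma_\tau\succeq\kappa I$ for some constant $\kappa>0$, with $\tau$ restricted to $[0,t]$. We denote the law of its effective process by $\pi$.

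**Theorem 1.** *Under Assumptions 1–3, equations (6)–(8) have exactly one regular solution on $[0,T]$. Let $\Phi(\omega,\gamma_\tau,m_\tau)$ be Borel, continuous in its last two arguments, and bounded in modulus by $C(\Xi^2+|\gamma_\tau|^2+|m_\tau|^2)$. Then the algorithm (2)–(3) satisfies*
$$\frac1K\sum_{k=1}^K\Phi(\omega_k,\gamma_{k,\tau},m_{k,\tau})\longrightarrow\mathbb E_\pi\Phi\quad\text{almost surely}.\tag{9}$$
*The same holds if arbitrary errors $\varepsilon_{k,i}$ with $K^{-1}\sum_{k,i}\varepsilon_{k,i}^2\to0$ almost surely are added to the reads.*

In particular, the mean-square error at time $t$ tends to $\mathcal C(t,t)$.

### A. Example 1: Parallel updates

Take $\tau=(0,1,\dots,T-1)$ and $\varsigma=1$. Kernels are then $T\times T$ matrices. Expanding $D$ and $D_0$ in (8) gives exactly the memory and the field covariance of [1].

### B. Example 2: Sweeps

Take $\tau_i=i-1+U$ with $U$ uniform on $[0,1]$. This gives $T$ sweeps through the coordinates in one fixed random order, hence $KT$ iterations. Assumption 2 holds with $\theta=1$. With $A_k$ the $k$th column of $A$, the theorem covers
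$$\hat x_k\leftarrow\eta\big(\hat x_k+A_k^\top(\mathbf y-A\hat{\mathbf x})\big)$$
when $\eta$ is soft thresholding, hard thresholding or a nonconstant finite quantizer. With $\mathbf x=0$, $\varsigma=0$, $m_0=\pm1$ and $f_i=\operatorname{sgn}\gamma_i$, it covers zero-temperature sweeps of the Sherrington–Kirkpatrick, Gaussian Hopfield and random orthogonal models.

During the first sweep, $\mathcal G(t,ds)=1_{s<t}\,d\Gamma(s)$ for a continuous function $\Gamma$ with $\Gamma(0)=0$. Consequently
$$\gamma_1=\phi(\tau_1)+m_0\sum_{p\ge1}c_{p+1}\frac{\Gamma(\tau_1)^p}{p!}.$$
So the memory of the first sweep is the Borel transform of ${\rm R}$.

For iid $\mathcal N(0,1/N)$ entries and $N/K\to\alpha$, we have ${\rm R}(u)=\xi^2u/(\alpha+\xi u)$. Starting from $\hat{\mathbf x}=0$, the observed field $\xi x+\gamma_1$ is then $\xi e^{-\xi\Gamma(\tau_1)/\alpha}x+\phi(\tau_1)$.

### C. Properties of regular solutions

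Induction over the reads gives $|\gamma_\tau|+|m_\tau|\lesssim\Xi+|\phi_\tau|$. Hence $\mathcal G$ and $\mathcal C$ change by $O(\nu[s,t))$ when a time argument moves from $s$ to $t$.

Put $r=m-\mathcal G\phi$. Gaussian regression and (7) show that $\mathbb E\,r(t)\phi(s)=0$ for all $s,t$. Thus $r$ has second-moment function $\mathcal C_r=\mathcal C-uv\Sigma$. By (4), the covariance equation in (8) is equivalent to
$$\Sigma=\int\big[M_\lambda(u)M_\lambda(v)\,\mathcal C_r+\varsigma(\xi-\lambda)V_\lambda(u)V_\lambda(v)\,1\big]d\mu.\tag{10}$$

**Lemma 2.** *Take a regular solution on $[0,t]$ and an independent standard Gaussian $Y$. There is a measurable $c(\omega)\ge0$, positive at nonlinear marks, with the following property. Every linear combination $X$ of $1,Y,\gamma_i,m_i$ ($i\ge1$, $\tau_i\le t$), with coefficient vector $b$, satisfies*
$$\mathbb P\big(|X|\ge c(\omega)|b|\ \big|\ \omega\big)\ge c(\omega).$$

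*Proof.* Given $\omega$, the reads are a triangular shift of a nondegenerate Gaussian vector, so they have a positive density. At a nonlinear mark the listed variables are therefore linearly independent, as one sees by considering the largest index in a relation. They have finite fourth moments. Apply the Paley–Zygmund inequality to $X^2$. ∎

Sections IV and V prove the following statement. Section VI then supplies the solution.

**Proposition 1.** *If a regular solution exists on $[0,\bar t\,]$, then (9) holds for the reads up to time $\bar t$, also in the presence of the errors $\varepsilon_{k,i}$.*

## IV. The Corrected Block Design

Write $J=O^\top\Lambda O$ with $O$ Haar and independent of $\Lambda$, and condition on the eigenvalues. Then $O\mathbf w=(\varsigma(\xi I-\Lambda))^{1/2}\boldsymbol\zeta$, where $\boldsymbol\zeta$ is standard Gaussian and independent of $O$.

Let $t\le\bar t$ be rational, an atom of $\nu$, or $\bar t$ itself. Let $\delta<\epsilon<\theta$ be small positive rationals. For each $(t,\delta)$, fix a partition of $[0,t]$ into consecutive intervals $I_1,\dots,I_n$, called *cells*. Each cell is a singleton or has $\nu$-mass at most $\delta$, and $I_n=\{t\}$. A coordinate has at most one update in each cell. Let $j(i)$ denote the cell of $\tau_i$.

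There are countably many such choices, so the almost sure statements below hold for all of them together. We append to the mark its cell indices, $m_0$, $\Xi$, and the functions $F_i(\omega,\cdot)$, $\chi_i(\omega,\cdot)$, $\Phi(\omega,\cdot)$ with the topology of locally uniform convergence. These objects then depend continuously on the mark.

### A. The block algorithm

The algorithm maintains a subspace $\mathcal X\subset\mathbb R^K$, initially zero, with orthogonal projection $\Pi$. Let $\mathbf m^j$ be its state before cell $j$. Step $j$ is as follows.

1. If $\mathbf m^j$ has distance at least $\delta/n$ from $\mathcal X$, adjoin its normalized residual $\mathbf p_j$ to $\mathcal X$.
2. Put $\boldsymbol\gamma^j=J\Pi\mathbf m^j+\mathbf w$. If $\boldsymbol\gamma^j\notin\mathcal X$, adjoin its normalized residual $\mathbf q_j$.
3. The coordinates with an update in $I_j$ read $\boldsymbol\gamma^j$ and apply $F_i$. They use the label $\operatorname{sgn}\chi_i$ unless an *advice string* prescribes another one.

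Let $\Pi_F$ and $\Pi_B$ project onto the spans of all the $\mathbf p_j$ and all the $\mathbf q_j$, respectively. These spans are orthogonal.

The *correct advice* is obtained by running this algorithm with the labels of the true dynamics (2)–(3) in the cells before $I_n$, and recording where they differ from the default labels.

**Lemma 3.** *Almost surely, for large $K$, the true reads satisfy $K^{-1}\sum_k|\gamma_{k,\tau}|^2\le C$, where $C$ depends only on the model. With the correct advice, the block reads differ from them by $O(\sqrt\delta)$ in root mean square.*

*Proof.* Index vectors by the updates $(k,i)$ and freeze the true labels. The increments are then a Lipschitz function $d(\gamma)$ of the reads, and
$$\gamma=\gamma^0+\mathsf J\,d(\gamma)+\varepsilon,\qquad\mathsf J_{(k,i),(k',i')}=J_{kk'}1\{\tau_{k',i'}<\tau_{k,i}\},\tag{11}$$
where $\gamma^0_{k,i}=(J\mathbf m(0)+\mathbf w)_k$. We first show that the restriction $\mathsf J_I$ to the updates in a fixed interval $I$ satisfies
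$$\limsup_K\|\mathsf J_I\|\lesssim\nu(I)^{1/2}.\tag{12}$$

The scalar part $({\rm tr}J/K)I$ of $J$ contributes $o(1)$, so remove it. By concentration on the sphere and a net, a principal submatrix on $s$ given coordinates has norm at most $C\sqrt{(s+\log K)/K}$, except with probability $K^{-4}$.

Order the updates, breaking ties arbitrarily, and split the lower triangle dyadically into rectangles. Rectangles of one level share no rows or columns. There are $O(K)$ rectangles, and they are independent of $J$. Summing the bound over the levels gives $C\sqrt{\nu(I)}+o(1)$. Removing the diagonal blocks formed by ties at most doubles the norm. This proves (12).

Now take a fixed coarse partition such that $\gamma\mapsto\mathsf J_Id(\gamma)$ is $\frac12$-Lipschitz in the reads of each of its cells $I$. On singletons $\mathsf J_I=0$, and the blocks between cells have norm at most $TL$. Solving cell by cell shows that the solution of (11) has bounded root mean square and is $C$-Lipschitz in $\varepsilon$.

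The block reads $\gamma'$ solve (11) with the error $-\bigoplus_j\mathsf J_{I_j}d(\gamma')$, plus projection errors of total norm $O(\delta)$. Hence $\|\gamma-\gamma'\|\lesssim\sqrt\delta\,(1+\|\gamma'\|)$, which proves the claim for small $\delta$. ∎

### B. Gaussian structure for all short advice strings

Call an advice string *short* if it concerns at most $\epsilon^2K$ coordinates. For small $\epsilon$ there are at most $e^{\epsilon K}$ short strings.

**Lemma 4.** *On an enlarged probability space, one can attach vectors $\mathbf g_1,\dots,\mathbf g_n$ to each short string so that the following hold almost surely, for large $K$, uniformly over these strings. Here $g_k\in\mathbb R^n$ collects the $k$th entries.*

*(a) $\sum_j\|\mathbf q_j-\mathbf g_j\|^2\lesssim\epsilon$, the sum being over those $\mathbf q_j$ that exist.*

*(b) For each fixed polynomial $P$,*
$$\big\|\Pi_F\big(P(J)-\textstyle\int P\,d\mu\big)\Pi_F\big\|_{\rm HS}+\|\Pi_FP(J)\mathbf w\|\lesssim\sqrt\epsilon\,\sup_{[-L,L]}|P|.$$

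*(c) Every weak limit of the empirical laws of $(\omega_k,g_k)$ has relative entropy at most $2\epsilon$ with respect to ${\rm Law}(\omega)\otimes\mathcal N(0,I_n)$.*

*(d) For some $b=b(n,\epsilon)$, we have $K^{-1}\sum_k|g_k|^21\{|g_k|>b\}\lesssim\epsilon$.*

*Proof.* It suffices to bound each failure probability by $e^{-2\epsilon K+o(K)}$ for a fixed string.

Condition on the marks and on $\boldsymbol\zeta$. The algorithm then accesses $O$ by adaptive multiplications with $O$ and $O^\top$. Given the previous multiplications, $O$ is a uniform isometry from $\mathcal X^\perp$ to $(O\mathcal X)^\perp$ [3], [4]. So $\mathbf q_j$ and $O\mathbf p_j$ are conditionally uniform on the unit spheres of these two spaces.

Put $\mathbf g_j=K^{-1/2}\varrho\,\mathbf q_j+\Pi\mathbf g''$. Here $\Pi$ is the projection just before $\mathbf q_j$ is adjoined, $\varrho^2$ is an independent chi-square variable with $K-\dim\mathcal X$ degrees of freedom, and $\mathbf g''$ is a fresh standard Gaussian vector. Construct $\mathbf g'_j$ from $O\mathbf p_j$ in the same way. At unused steps take fresh Gaussian vectors. All the $\mathbf g_j,\mathbf g'_j$ are then independent standard Gaussian vectors, independent of the marks and of $\boldsymbol\zeta$.

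The conditional mean of $\exp(K\|\mathbf g_j-\mathbf q_j\|^2/4)$ is bounded in terms of $n$ alone. Markov's inequality gives (a), and likewise $\sum_j\|O\mathbf p_j-\mathbf g_j'\|^2\lesssim\epsilon$.

In (b) we may therefore replace $O\mathbf p_j$ by $\mathbf g'_j$. Normalize $\sup|P|=1$. Pairing the matrix $(\langle\mathbf g'_j,P(\Lambda)\mathbf g'_l\rangle)$ with a matrix of unit Hilbert–Schmidt norm gives a Gaussian quadratic form. This form has Hilbert–Schmidt norm at most $K^{-1/2}$ and operator norm at most $K^{-1}$. Bernstein's inequality and a net of size depending only on $n$ give the first bound. The forms $\langle\mathbf g'_j,P(\Lambda)O\mathbf w\rangle$ are treated in the same way.

For (c), use Sanov's upper bound [14, Thm. 6.2.10]: an iid empirical law lies in a closed set with probability at most $\exp(-K\inf{\rm KL}+o(K))$, the infimum being over that set. Apply it to the complements of shrinking open neighborhoods of the compact set $\{{\rm KL}\le2\epsilon\}$.

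For (d), choose $b$ with $\mathbb E\exp(|g_k|^21\{|g_k|>b\}/4)\le e^\epsilon$ and use Markov's inequality. ∎

## V. The Field Statistic

Fix an outcome for which Lemmas 3 and 4 hold, together with the laws of large numbers for the marks and for $\langle\mathbf w,P(J)\mathbf w\rangle$. Take a subsequence along which the empirical law of the marks and true reads converges to some $\rho_*$, and the empirical second moments of the reads converge.

Let $\Delta(t)$ be the $\rho_*$-probability that a component of some $\chi_i$ with $\tau_i\le t$ vanishes.

**Lemma 5.** *There is $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and $\Delta(t-)<\epsilon^2$, then ${\rm KL}(\rho_*\|\pi)\lesssim\epsilon$ for the marks and the reads up to time $t$. The limiting empirical second moment of these reads is within $O(\sqrt\epsilon)$ of its value under $\pi$.*

*Proof of Proposition 1.* The reads have a conditional density under $\pi$. By Lemma 5, $\Delta(t-)<\epsilon_0^2$ therefore implies $\Delta(t)=0$.

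Suppose $\Delta(\bar t)>0$ and let $t_*=\inf\{t:\Delta(t)>0\}$. Then $\Delta(t_*-)=0$. Also $\Delta(t_*)=0$: this follows from the implication if $t_*$ is an atom of $\nu$, and is automatic otherwise. By right continuity, the implication applies at a rational $t>t_*$, a contradiction.

So $\Delta(\bar t)=0$. Letting $\epsilon\to0$ in Lemma 5 gives $\rho_*=\pi$, with convergence of second moments. The maps $f_i$ are $\pi$-almost surely continuous and grow linearly. As the subsequence was arbitrary, (9) follows. ∎

The rest of this section proves Lemma 5.

### A. Passing to the limit

Consider the closed set of pairs $(\omega,\gamma_\tau)$ such that a component of some $\chi_i$, with $\tau_i<t$, vanishes within distance $\delta^{1/4}$ of $\gamma_\tau$. Its $\rho_*$-measure decreases to $\Delta(t-)$ as $\delta\to0$.

A coordinate outside this set needs advice only if its block reads are at least $\delta^{1/4}$ away from its true reads. By Lemma 3, such coordinates have frequency $O(\sqrt\delta)$. So the correct advice is short for small $\delta$, and we use it from now on.

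By construction,
$$\boldsymbol\gamma^j=\sum_{l\le j}\mathsf A_{jl}\mathbf m^l+\sum_{l\le j}B_{jl}\mathbf g_l.\tag{13}$$
The coefficients stay bounded as $K\to\infty$. Indeed, the Gram–Schmidt normalizers are at least $\delta/n$ for the $\mathbf m^l$, and at least $1/2$ for the $\mathbf g_l$ by Lemma 4(a).

Pass to a further subsequence along which the set of used steps is constant and all coefficients and inner products converge. We also require the joint empirical law of the marks, labels, reads, states and $g_k$ to converge, say to $\rho$. Empirical norms and averages below mean their limits. The relations $m_i=F_i(\omega,\gamma,\ell_i)$ and (13) persist under $\rho$.

On the limit space, let $a$ record the labels before time $t$ that differ from their defaults, with $a=0$ if there are none. The argument above also gives $\rho(a\ne0)\le\epsilon^2$, so $a$ has entropy at most $\epsilon$. Lemma 4(c) yields
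$$\mathbb E_\rho\,{\rm KL}\big({\rm Law}(g\mid\omega,a)\,\|\,\mathcal N(0,I_n)\big)\le3\epsilon.\tag{14}$$

Next we discretize the solution. In the effective process, let $m^j$ be the value before cell $j$. Let $\mathsf G_{jl}$ be the mass that its response gives to $I_l$, and put $\mathsf C_{jl}=\mathbb E_\pi m^jm^l$. Define $\hat{\mathsf G}$ and $\mathsf S$ from these matrices by (8).

The matrix $\mathsf G$ is strictly lower triangular, and
$$|\mathsf G_{jl}|\lesssim\nu(I_l),\qquad\sum_{j,l}|\mathsf G_{j+1,l}-\mathsf G_{jl}|\lesssim1.\tag{15}$$
So analytic functions of $\mathsf G$ have bounded absolute row sums.

Replacing $m(s)$ by $m^j$ for $s\in I_j$ changes $\mathcal G$ and $\mathcal C$ by $O(\delta)$. Hence, for $s\in I_j$ and $s'\in I_{j'}$,
$$\sum_l|\hat{\mathsf G}_{jl}-\hat{\mathcal G}(s,I_l)|+|\mathsf S_{jj'}-\Sigma(s,s')|\lesssim\delta.\tag{16}$$

For the block algorithm define $\boldsymbol\phi=\boldsymbol\gamma-\hat{\mathsf G}\mathbf m$ and $\mathbf r=\mathbf m-\mathsf G\boldsymbol\phi$, the matrices acting on the cell index. All these vectors have norm $O(1)$.

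Let $\mathcal V_j(\mathbf b)=\|\mathbf b^1\|+\sum_{l<j}\|\mathbf b^{l+1}-\mathbf b^l\|$ be the variation of a path. Our measure of error is the nondecreasing sequence
$$e_0=\sqrt\epsilon,\qquad e_j=\sqrt\epsilon+\mathcal V_j(\Pi_B\mathbf r)+\max_{l,l'\le j}|\langle\mathbf m^l,\mathbf m^{l'}\rangle-\mathsf C_{ll'}|.$$
We use the variation because only a small set of coordinates reads the field in a given cell.

### B. The spectral estimate

We claim that
$$\mathcal V_j(\Pi_F\boldsymbol\phi)+\max_{l,l'\le j}|\langle\boldsymbol\phi^l,\boldsymbol\phi^{l'}\rangle-\mathsf S_{ll'}|\lesssim e_j.\tag{17}$$

Up to errors $O(\delta/n)$ at each index, the vectors $\boldsymbol\phi^l,\mathbf r^l$ lie in $\mathcal X$ and satisfy $\boldsymbol\phi=(J-\hat{\mathsf G})(\mathbf r+\mathsf G\boldsymbol\phi)+\mathbf w$. These errors contribute $O(\delta)$ to every variation, and we suppress them. Write $M_\lambda(u)=\lambda+u\tilde M_\lambda(u)$ and regard $\mathbf w$ as a constant path. Then
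$$\boldsymbol\phi=M_J(\mathsf G)\mathbf r+V_J(\mathsf G)\mathbf w=J\mathbf r+\mathbf w+\mathsf G\big[\tilde M_J(\mathsf G)\mathbf r+M_J(\mathsf G)\mathbf w\big].\tag{18}$$

The entries of these matrices are polynomials in $J$. By (15), their suprema over $[-L,L]$ have bounded row sums. Also $\int\tilde M_\lambda\,d\mu=0$. Split $\mathbf r=\Pi_B\mathbf r+\Pi_F\mathbf r$ and use Lemma 4(b). The image of the bracket under $\Pi_F$ then has norm $O(e_j)$ at each index up to $j$. By (15), multiplication by $\mathsf G$ turns this into a bound on the variation. Moreover $\|\Pi_F\mathbf w\|\lesssim\sqrt\epsilon$.

For the remaining term put $X=\Pi_FJ\Pi_F$, so that $\|X\|_{\rm HS}\lesssim\sqrt\epsilon$ and
$$\Pi_FJ\mathbf r=\Pi_FJ\Pi_B\mathbf r+X\mathbf m-\mathsf GX\boldsymbol\phi.$$
The first and last terms have variation $O(e_j)$. Let $E_l$ project onto the coordinates updated in cell $l$. Since $\sum_lE_l\preceq TI$,
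$$\sum_l\|X(\mathbf m^{l+1}-\mathbf m^l)\|\le\Big(\sum_l\|XE_l\|_{\rm HS}^2\Big)^{1/2}\Big(\sum_l\|\mathbf m^{l+1}-\mathbf m^l\|^2\Big)^{1/2}\lesssim\sqrt\epsilon.$$
This proves the first bound in (17).

It follows that $\langle\mathbf r^l,\boldsymbol\phi^{l'}\rangle=O(e_j)$ for $l,l'\le j$. Let $\mathsf S'$ be the Gram matrix of $\boldsymbol\phi$. Up to index $j$, the Gram matrix of $\Pi_F\mathbf r$ is then $\mathsf C-uv\mathsf S'+O(e_j)$ entrywise.

Take Gram matrices in the first equality of (18), using Lemma 4(b) and (4). This gives
$$\mathsf S'=\frac{D(\mathsf C-uv\mathsf S')+\varsigma D_01}{1-uvD}+O(e_j).$$
Multiplying by the bounded operator $1-uvD$ completes the proof of (17).

### C. The single-coordinate estimate

Let $\beta_l\in\mathbb R^n$ have entries $\langle\boldsymbol\phi^l,\mathbf q_{l'}\rangle$, with zeros at unused steps. Let $B_l$ be the $l$th row of $B$. Put $o_k^l=\phi_k^l-\beta_l\cdot g_k$. The maximum of a path is at most the sum of its absolute increments. So (17) and Lemma 4(a) give
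$$\big\|\max_{l\le j}|o^l|\,\big\|\lesssim e_j,\qquad\beta_l\cdot\beta_{l'}=\mathsf S_{ll'}+O(e_j)\quad(l,l'\le j).\tag{19}$$

Let $\rho_j$ be the law of the mark and the block reads in cells up to $j$, and let $\pi_j$ be its counterpart under $\pi$. We prove by induction that, as long as $e_j$ is below a small constant $e_*$,
$$|B_l-\beta_l|\le C_1e_l\quad(l\le j),\tag{20}$$
$${\rm KL}(\rho_j\|\pi_j)\le C_2e_j^2.\tag{21}$$
Both statements are trivial for $j=0$.

*From (20) to (21).* Restrict $\tau$ to the cells up to $j$. Let $B_\tau$ and $\beta_\tau$ have rows $B_{j(i)}$ and $\beta_{j(i)}$. Define
$$z=B_\tau g,\qquad S=B_\tau B_\tau^\top,\qquad\psi_i=\phi^{j(i)}-z_i,\qquad W=\Xi+|z|+|\psi|.$$
By (16), (19) and (20), $\|S-\Sigma_\tau\|\lesssim e_j$ uniformly in the mark. So $S\succeq\kappa I/2$ when $e_*$ is small.

We have $\psi_i=o^{j(i)}+(\beta_{j(i)}-B_{j(i)})\cdot g$. By (5), (14), (19), (20) and Lemma 4(d), the mean of $|\psi|^2$ is $O(e_j^2)$, both empirically and under $\rho$.

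Since $\gamma_i=z_i+\psi_i+(\hat{\mathsf G}m)^{j(i)}$, induction over $i$ gives $|\gamma_\tau|+|m_\tau|\lesssim W$. For any event $E$ determined by $(\omega,a)$, (5) and (14) give
$$\mathbb E_\rho1_EW^2\lesssim\mathbb E_\rho1_E\Xi^2+e_j^2.\tag{22}$$
For $E=\{a\ne0\}$, the right side is $O(e_j^2)$ by the Cauchy–Schwarz inequality.

Let $\tilde m(\cdot)$ be the path obtained from the block reads by rule (3), without advice. Put
$$\varphi_i=\gamma_i-(\hat{\mathcal G}\tilde m)(\tau_i).$$
Given $\omega$, the map $\gamma_\tau\mapsto\varphi$ is a bijection that sends the conditional law under $\pi_j$ to $\mathcal N(0,\Sigma_\tau)$.

When $a=0$, the path $\tilde m$ equals $m^l$ throughout $I_l$, except in at most $T$ cells of mass at most $\delta$. Hence (16) and (22) give
$$|\varphi-z|\lesssim|\psi|+(\delta+1_{a\ne0})W,\qquad\mathbb E_\rho|\varphi-z|^2\lesssim e_j^2.\tag{23}$$

Given $(\omega,a)$, equation (13) shows that $\varphi_i-z_i$ is a Borel function of $z_1,\dots,z_{i-1}$. Apply Lemma 1(b) conditionally and average using (14). Discarding $a$ by convexity proves (21). This step uses no continuity of the rule.

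*From step $j-1$ to (20).* Now restrict $\tau$ to the cells before $j$, and put $b=B_j-\beta_j$. By (13), $o^j$ equals $b\cdot g$ plus a linear combination of the $m_i$ with coefficients depending on $\omega$. Decompose
$$b\cdot g=b'\cdot z+b''Y,$$
where $Y$ is the component of $g$ along a unit vector orthogonal to the rows of $B_\tau$. The last term is omitted if it vanishes. Since $S\preceq\Sigma_\tau+I$, we have $|b'|+|b''|\gtrsim|b|$.

Eliminate $z$ using (13). Then $o^j$ is a combination of the type in Lemma 2, and its coefficient vector contains $b'$ and $b''$.

By (14), (21) at $j-1$, and Pinsker's inequality, the law of $(\omega,\gamma_\tau,m_\tau,Y)$ is within $O(e_{j-1})$ in total variation of the law in Lemma 2. For small $e_*$ we obtain $\rho(|o^j|\ge c|b|)\ge c$. Now (19) gives (20).

The constant $c$ depends only on the regular solution. We can therefore choose $C_1$ first, then $C_2$, and then $e_*$. This closes the induction.

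*Two consequences.* Let $E$ be determined by $\tau$, and put
$$\mathcal E_j(E)=e_j\big(\mathbb P(E)^{1/2}+e_j\big).$$
Let $\Psi(\omega,\gamma_\tau,m_\tau)$ be a Borel function of the cells up to $j$, with the growth allowed in Theorem 1. If $j=n$, it should not involve a value written at time $t$. Lemma 1(a) in the variable $\varphi$, together with (21) and (22), gives
$$|\mathbb E_\rho1_E\Psi-\mathbb E_\pi1_E\Psi|\lesssim\mathcal E_j(E).\tag{24}$$

Second, take a continuous function of the recorded variables that is bounded by $C(\Xi^2+|g|^2+|\psi|^2)$. By Lemma 4(d), this bound is a uniformly integrable term plus a term of empirical mean $O(e_j^2)$. Truncation shows that
$$\text{its limiting empirical mean and its }\rho\text{-mean differ by }O(e_j^2).\tag{25}$$

### D. Closing the estimates

We show that, for $0\le l\le j<n$ and $e_j\le e_*$,
$$e_{j+1}\le Ce_l+Ce_j\big(\nu(I_{l+1}\cup\dots\cup I_j)^{1/2}+e_j\big).\tag{26}$$

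By construction, $\|\Pi_B\mathbf r^1\|\le\delta/n$. For each $p\le j$ choose $\eta_p\in\mathbb R^n$, supported on the used steps, with $|\eta_p|\le1$ and
$$\|\Pi_B(\mathbf r^{p+1}-\mathbf r^p)\|=\Big\langle\mathbf r^{p+1}-\mathbf r^p,\sum_{p'}\eta_{pp'}\mathbf q_{p'}\Big\rangle.$$
We may assume that these vectors converge.

Insert $\mathbf r=\mathbf m-\mathsf G\boldsymbol\phi$ and sum over $p$. Each coordinate has at most $T$ increments. So replacing $\mathbf q$ by $\mathbf g$ in the $\mathbf m$-part costs $O(\sqrt\epsilon)$ in total. By (7), $\mathcal V_{j+1}(\Pi_B\mathbf r)$ equals, up to $O(\sqrt\epsilon)$,
$$\sum_{i\le T}\Big\{\text{empirical mean of }1_{j(i)\le j}\,d_i\,\eta_{j(i)}\cdot g\ -\ \mathbb E_\pi1_{j(i)\le j}\,d_i\,\phi_\tau^\top\Sigma_\tau^{-1}\beta_\tau\eta_{j(i)}\Big\}.\tag{27}$$

Consider the part of the $i$th term on $E=\{l<j(i)\le j\}$. By (25), we may pass to $\rho$. With $\eta=\eta_{j(i)}$, write
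$$\eta\cdot g=z^\top S^{-1}B_\tau\eta+g^\perp.$$
The increment $d_i$ is a function of $(\omega,a,z)$. By (5) and (14), the conditional mean of $g^\perp$ given these variables has norm $O(\sqrt\epsilon)$. By (20) and (23),
$$\big\|z^\top S^{-1}B_\tau\eta-\varphi^\top\Sigma_\tau^{-1}\beta_\tau\eta\big\|\lesssim e_j.$$
Also $\|1_Ed_i\|\lesssim\mathbb P(E)^{1/2}+e_j$ by (22).

The Cauchy–Schwarz inequality and then (24) bound this part by $C\mathcal E_j(E)$. The same argument at level $l$ bounds the part on $\{j(i)\le l\}$ by $Ce_l$.

For the correlations, expand $m^pm^{p'}$ into products $d_id_{i'}$ with $d_0=m_0$. Split according to the cell of the later update, and apply (24) and (25). This proves (26).

Choose a constant $\nu_0$ with $C\sqrt{\nu_0}\le1/4$, and decrease $e_*$ so that $Ce_*\le1/4$. Starting from $l$, inequality (26) gives $e_{j+1}\le2Ce_l$ as long as the cells $l+1,\dots,j$ have total mass at most $\nu_0$. Restart at the first index where this mass is exceeded. There are at most $T/\nu_0$ restarts. Thus, for small $\epsilon_0$, the condition $e_j\le e_*$ persists and $e_n\lesssim\sqrt\epsilon$.

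By (21), ${\rm KL}(\rho_n\|\pi_n)\lesssim\epsilon$ uniformly in $\delta$. Let $\delta\to0$. Lemma 3 and lower semicontinuity of relative entropy give the first assertion of Lemma 5. Lemma 3, (24) and (25) give the second. ∎

## VI. Solvability of the DFT Equations

### A. Uniqueness and two lower bounds

Compare two effective processes with bounded parameters and nondegenerate reads. Suppose their pairs $(\hat{\mathcal G},\Sigma)$ differ by at most $e$ up to time $\tau_i$. By Lemma 1(b), the conditional laws of their first $i$ reads have relative entropy $O(\Xi^2e^2)$. By Lemma 1(a),
$$\text{the conditional contributions of update }i\text{ to (7) differ by }O(\Xi^3e).\tag{28}$$
The distance $e(t)$ between the pairs $(\mathcal G,\mathcal C)$ of two regular solutions on $[0,t]$ therefore satisfies $e(t)\lesssim\int_{[0,t)}e\,d\nu$. Gronwall's inequality gives uniqueness.

For a signed measure $b$, write $bm=\int m\,db$. Let $b_0$ be $\delta_t$ plus a finite combination of point masses in $[0,s]$, where $s<t$. Put $b=b_0(c_2+c_3\mathcal G+\cdots)$. Equation (10), the identity $\int\lambda M_\lambda\,d\mu={\rm R}(u)/u$ and the Cauchy–Schwarz inequality give
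$$\|b_0\phi\|^2\ge\|br\|^2/c_2.\tag{29}$$
Moreover, there is $\vartheta>0$, depending only on $\mu$, such that
$$\sup_{t'\le t}|\mathcal G|(t',(s,t))\le\vartheta\quad\Longrightarrow\quad b(s,t]\ge c_2/2.\tag{30}$$

Next suppose that the solution is regular on $[0,t_0]$ and that $\omega$ has no update in $(t_0,t)$. Let $Z$ lie in the closed linear span of $\phi$. Regress $Z$ on the $\phi(\tau_i)$ with $\tau_i\le t_0$ and apply Lemma 2. For every signed measure $b$ on $[0,t]$, this gives
$$\mathbb E[(bm+Z)^2\mid\omega]\ge c'(\omega)\Big(\|Z\|^2+\sum_{\tau_i\le t_0}b(\tau_i,t]^2\Big).\tag{31}$$
Here $c'(\omega)$ is positive at nonlinear marks and depends only on the solution on $[0,t_0]$.

### B. Local extension

At time zero there is a regular solution, since $\Sigma(0,0)=c_2\mathbb Em_0^2+\varsigma\xi>0$. Suppose one exists on $[0,t_0]$. We extend it to every $t_1$ for which $\nu(t_0,t_1)\le\theta/2$ is small enough.

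First delete all updates after $t_0$. Equations (7) and (10) then define an extension $(\mathcal G^0,\mathcal C_r^0,\Sigma^0)$ that is constant after $t_0$.

If $\nu[0,t_0]>0$, the set $\{s\le t_0:\nu(s,t_0]<c\}$ has positive mass. For small $c$, (30) applies on this set. By Assumption 2, a mark with a read in $(t_0,t_1]$ has all its earlier reads at or before every point of the set. So (29) and (31) bound the conditional variance of this last Gaussian read away from zero. If $\nu[0,t_0]=0$, that variance is $\Sigma(0,0)$.

In both cases, $\Sigma^0_\tau\succeq2\kappa'I$ for the original schedule up to $t_1$, with $\kappa'>0$ independent of $t_1$.

Consider pairs $(\mathcal G,\mathcal C_r)$ in a small closed ball around $(\mathcal G^0,\mathcal C_r^0)$ that agree with the solution up to $t_0$. Require that $|\mathcal G|\le C_0\nu$, that $\mathcal C_r$ be positive semidefinite, and that both be uniformly continuous for the pseudometric $\nu[s,t)$. These pairs form a complete metric space.

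Given such a pair, define $\hat{\mathcal G}={\rm R}(\mathcal G)$ and define the covariance $\Sigma$ by (10). Run the effective process, and return its response and the second-moment function of its residual.

Choose $C_0$ to dominate the response of every effective process with $\|\hat{\mathcal G}-\hat{\mathcal G}^0\|\le1$ and $\sup|\Sigma-\Sigma^0|\le\kappa'/T$. Then choose the radius of the ball so that these inequalities hold.

Only marks with an update in $(t_0,t_1)$ alter (7), and the response gives this interval mass $O(\nu(t_0,t_1))$. By (28) and the formula $\mathcal C_r=\mathcal C-uv\Sigma$, the image lies within $O(\nu(t_0,t_1))$ of the center, and the map has a Lipschitz constant of the same order. Its fixed point is the required extension.

### C. Absence of degeneration

Suppose a regular solution exists on $[0,t]$ for every $t<t_*$. We extend it to $t_*$. By the previous step, we may assume $\nu(t,t_*)>0$ for all $t<t_*$. Choose $t_0<t_1<t_*$ with
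$$\nu(t_0,t_*)<\min(\theta,1),\qquad\nu(t_0,t_1]>0.$$
Each mark has at most one update in $(t_0,t_*]$. With positive probability it has none in $(t_0,t_*)$. Hence (31) gives, uniformly for $t<t_*$ and signed measures $b$ on $[0,t]$,
$$\|bm\|\lesssim\|br\|,\qquad\|\phi(t)\|\lesssim\|\gamma(t)\|.\tag{32}$$

Let $\sigma_i^2$ be the variance of $\phi(\tau_i)$ given $\omega$ and the earlier $\phi(\tau_{i'})$. On $(t_0,t_*)$ define the measures
$$\Omega=\mathbb E\sum_i\sigma_i^{-2}\delta_{\tau_i},\qquad\Theta=\mathbb E\sum_i{\rm Var}(m_i\mid\omega,\gamma_1,\dots,\gamma_{i-1})\,\delta_{\tau_i}.$$
Assumption 3(b) gives $\Theta(t_0,t_1]>0$.

A read in this window is the last one before $t_*$. So within the window, $\mathcal G(t,ds)=1_{s<t}\Gamma(ds)$ for a single measure $\Gamma$. The Cauchy–Schwarz inequality in (7), and conditioning on the earlier reads, give respectively
$$|\Gamma|(H)^2\le\Theta(H)\,\Omega(H),\qquad\|bm\|^2\ge\int_{(t_0,t)}b(s,t]^2\,\Theta(ds).\tag{33}$$

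For $t\in(t_1,t_*)$, let $\sigma(t)$ be the distance from $\phi(t)$ to the span of $\{\phi(s):s\le t_0\}$. Put
$$H=\{s\in(t_0,t):|\Gamma|(s,t)\le\vartheta\}.$$
Equations (29), (30), (32) and (33) give $\sigma(t)^2\gtrsim\Theta(H)$.

Either $H=(t_0,t)$, in which case $\Theta(H)\ge\Theta(t_0,t_1]$, or $|\Gamma|(H)\ge\vartheta$. By (33), in both cases
$$\sigma(t)^{-2}\lesssim1+\Omega(t_0,t).$$
We also have $\Omega(ds)\le\sigma(s)^{-2}\nu(ds)$, and $\Omega(t_0,t)$ is finite for $t<t_*$. Gronwall's inequality shows that $\sigma(t)\ge c>0$ on $(t_1,t_*)$.

It remains to prove upper bounds. Proposition 1 and Lemma 3 give $\mathbb E\max_{\tau_i<t_*}m_i^2\le C$.

To bound $\gamma(t)$, take independent $\lambda\sim\mu$, a standard Gaussian $\zeta$, and a centered Gaussian process $r'$ with covariance $\mathcal C_r$. Put
$$w'=\sqrt{\varsigma(\xi-\lambda)}\,\zeta,\qquad\phi'=M_\lambda(\mathcal G)r'+V_\lambda(\mathcal G)w',\qquad m'=r'+\mathcal G\phi'.$$
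By (10) and $\int M_\lambda\,d\mu=0$, the pair $(r',\phi')$ has the same second moments as $(r,\phi)$. Since $\phi'+\hat{\mathcal G}m'=\lambda m'+w'$, we get $\|\gamma(t)\|\le L\|m(t)\|+\sqrt{\varsigma\xi}$. So $\Sigma$ is bounded, by (32).

As $\det\Sigma_\tau=\prod_i\sigma_i^2$, the reads before $t_*$ are uniformly nondegenerate. Equation (7) now dominates every $|\mathcal G|(t,\cdot)$ by one finite measure. The factorial estimate of Section II-A bounds $\hat{\mathcal G}$. It follows that $|m_\tau|\lesssim\Xi+|\phi_\tau|$, and hence $|\mathcal G|\lesssim\nu$.

Thus $\mathcal G$ and $\mathcal C$ have increments $O(\nu[s,t))$ uniformly before $t_*$, and all the equations pass to the limit $t\uparrow t_*$. Since $\sigma(t_*)\ge c$, the solution is regular on $[0,t_*]$.

Together with local extension, this gives a regular solution on $[0,T]$. Proposition 1 completes the proof of Theorem 1. ∎

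## VII. Summary and Outlook

The effective process of [1] holds for asynchronous algorithms with a linear number of iterations and discontinuous update rules. Its matrices become Volterra kernels, and the ensemble still enters only through the R-transform. Nondegeneracy of the Gaussian field is derived from the assumptions on the schedule and the rule.

The theorem gives no convergence rate and keeps the number of updates per coordinate bounded. Assumption 3(b) excludes affine steps. Assumption 2 excludes Poisson clocks and independent reshuffling between sweeps, because two reads of one coordinate can then be arbitrarily close. Treating those schedules by this method would require entropy estimates that remain integrable as $\Sigma_\tau$ becomes singular.
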